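# The Price of Noisy Feynman–Kac Supervision in PINNs: Architecture-Free Lower Bounds and Sharp Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tepakbong, Hu, Liu and Zhou precondition physics-informed neural networks (PINNs) by adding $n$ noisy Feynman–Kac (FK) labels to the loss. They prove an $L^2$ rate $n^{-\beta}$ with $\beta<1/4$, and ask how to reduce the error caused by the label noise. We determine how far this rate can be improved. For solutions with $s\ge5$ bounded derivatives and fixed loss weights, the best exponent is $1/2$ in dimension $d\le4$, then $(2s+1)/(4s+2d-6)$ up to $d=8s+8$, and $s/(2s+d-8)$ beyond. The lower bound holds for every hypothesis class and regularizer in a version of the $L^2$ norm that detects thin spikes. It holds in $L^2$ itself for classes without such spikes. A depth-3 $\tanh$ network attains it. Minimax arguments cannot give this bound, because the PDE data already determine the solution. We use instead a reciprocity property of loss minimizers: a minimizer that follows the solution must also follow the noise.

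## 1 Introduction

A PINN solves a boundary value problem by minimizing a residual loss and a boundary loss over a class of networks. These losses are often poorly conditioned. Tepakbong et al. [1] add a third loss, which compares the network with Monte Carlo estimates of the solution at $n$ points, and call the result an FK-PINN. The new term supplies curvature, but it also brings noise into a problem that had none.

### 1.1 The Statistical Cost of Supervision

For $u^\star\in W^{s,\infty}$ and fixed weights, Theorem 6.2 of [1] bounds the $L^2$ error after $T$ gradient steps, up to logarithms, by

$$C\big(n^{-\beta}+e^{-cT}+\varepsilon_{\rm bias}+\varepsilon_{\rm bias}^{1/2}\big),\qquad \beta=\frac{s-2}{2d+4(s-2)}.\tag{1.1}$$

This bound does not vanish when collocation points are added with $n$ fixed. Appendix D of [1] reads this as a noise floor, and asks how to mitigate it through the placement and weighting of labels while keeping their benefit for optimization. An upper bound does not show that a floor exists, however. A suitable architecture or regularizer might filter out the noise, since the exact PDE is part of the loss.

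### 1.2 Where the Noise Goes

A count of modes suggests the answer. Let $\eta$ be the size of the force that the noise exerts on one normalized mode.

An interior mode of frequency $K$ has curvature $K^4$ in the residual loss. There are $K^d$ such modes, so together they contribute a squared error $\eta^2K^{d-8}$.

A solution of the homogeneous equation that oscillates at frequency $K$ along the boundary is seen only by the boundary loss, and has curvature $K$. There are $K^{d-1}$ such modes. They live within distance $1/K$ of the boundary, where FK labels have variance of order $1/K$. They therefore contribute $\eta^2K^{d-4}$.

We prove that no nonlinear model improves on the rates that this count predicts.

### 1.3 Contributions

1. **A noise floor for every budget.** Theorem 3.1 bounds the error from below for every model, every placement of labels and every allocation of paths.
2. **The optimal exponent.** Theorem 4.3 gives lower bounds for the actual FK labels, which are non-Gaussian and whose law depends on the solution.
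3. **A matching network.** Theorem 4.4 attains these bounds in $O(\log n)$ gradient steps. It more than doubles the exponent in (1.1) and is linear in the label bias.
4. **The role of the boundary weight.** Letting this weight grow moves the critical dimension from 4 to 8. No choice of it does better.

## 2 Background and Problem Setup

### 2.1 PDE Setting and Function Spaces

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, and let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Let

$$\mathcal L=\sum_{i,j}A_{ij}\partial_{ij}+b\cdot\nabla,\qquad A=\tfrac12\sigma\sigma^\top,$$

be uniformly elliptic, with $b,\sigma\in C_b^\infty(\mathbb R^d)$. Fix an integer $s\ge3$. The solution $u^\star$ ranges over the unit ball $\mathcal B^s$ of $W^{s,\infty}(\Omega)$. The data are $f=\mathcal Lu^\star$ and $g=u^\star|_{\partial\Omega}$.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\|\cdot\|_{m,\infty}$ for the $W^{m,\infty}(\Omega)$ norm. For label sites $x_1,\dots,x_n\in\Omega$, put $\|v\|_n^2=n^{-1}\sum_kv(x_k)^2$.

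### 2.2 Feynman–Kac Labels

A path from $x$ is either the diffusion generated by $\mathcal L$ (the case $\Delta t=0$) or its Euler–Maruyama scheme with step $\Delta t$. It runs until its exit time $\tau$, as in the experiments of [1]. Its payoff is

$$P(u)=u(\bar X_\tau)-\int_0^\tau\mathcal Lu(X_t)\,dt.$$

Here $\bar X_\tau$ is a boundary point nearest to $X_\tau$, and the integral is a left Riemann sum if $\Delta t>0$.

Let $\Gamma_k$ be the average payoff of $M_k$ paths from $x_k$, all paths being independent. The labels are $Y_k=\Gamma_k(u^\star)$. Each $\Gamma_k$ is a random linear functional. Set

$$\varepsilon_{\rm bias}=\sup_{u\in\mathcal B^s}\max_k|\mathbb E\Gamma_k(u)-u(x_k)|.$$

This vanishes for exact paths. Expectations are always conditional on the sites.

### 2.3 FK-PINN Estimators

With boundary weight $\omega>0$ and label weight $\lambda>0$, the FK-PINN loss with exact integrals is

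$$\mathcal R(u)=\|\mathcal Lu-f\|^2+\omega\|u-g\|_{L^2(\partial\Omega)}^2+\frac\lambda n\sum_{k=1}^n(u(x_k)-Y_k)^2.$$

Its first two terms equal $\|u-u^\star\|_E^2$, where

$$\langle u,v\rangle_E=\int_\Omega\mathcal Lu\,\mathcal Lv+\omega\int_{\partial\Omega}uv.$$

The *collocation loss* replaces the two integrals by their Monte Carlo estimates on $N_{\rm int}$ and $N_{\partial\Omega}$ independent uniform points.

**Definition 2.1.** A *model* is a set $\mathcal U\subset H^2(\Omega)\cap C(\overline\Omega)$ with a function $\operatorname{pen}:\mathcal U\to\mathbb R$. It may depend on everything above except $(f,g)$ and the paths. An *FK-PINN estimator* is a measurable selection

$$\hat u\in\operatorname*{argmin}_{u\in\mathcal U}\{\mathcal R(u)+\operatorname{pen}(u)\},$$

assumed to exist for every $u^\star\in\mathcal B^s$ and every label vector.

No convexity is assumed. The definition includes networks of any depth, width and activation, with any parameter penalty.

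### 2.4 Related Work

**Physics-informed regression.** Exact physics is known to allow parametric or nearly parametric rates in low dimension [2, 3], and our upper bound for $d\le3$ agrees with these results. Doumèche [4] obtains minimax rates when the physics is imperfect and boundary values are unknown. Minimax bounds for noisy PDE data appear in [5, 6]. These lower bounds rest on a lack of information. Here $(f,g)$ is known, so the minimax risk is zero and any lower bound must come from the form of the loss.

**Lower bounds for least squares.** Bellec [7] and Kur and Rakhlin [8] bound the error of least squares from below for convex penalties or classes. Zhang, Wainwright and Jordan [9] treat coordinate-separable penalties in sparse regression. Our argument allows arbitrary models. It borrows integration by parts against a smooth prior from the van Trees inequality [10], and the resampling of one observation from Efron and Stein [11].

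**Least-squares discretization.** Scaling the boundary weight with the resolution goes back to Bramble and Schatz [12]. Our treatment of random collocation follows Cohen, Davenport and Leviatan [13].

## 3 A Noise Floor for Every FK Budget

**Theorem 3.1 (Noise floor).** *Fix $\delta_0>0$. There are $c,\Delta t_0>0$, depending only on $(\Omega,\mathcal L,s,\delta_0)$, with the following property. Take any $n\ge1$, any sites, any weights, any path counts, and $\Delta t\le\Delta t_0$. Let $M_{\rm tot}=\sum_kM_k$, and let $q$ be the fraction of sites with $\delta(x_k)\ge\delta_0$. Every FK-PINN estimator satisfies*

$$\sup_{u^\star\in\mathcal B^s}\mathbb E\big[\|\hat u-u^\star\|^2+\lambda^2\|\hat u-u^\star\|_n^2\big]\ge c\,\frac{(\lambda q)^2}{M_{\rm tot}}.$$

The proof is in Appendix B. Along a direction $v$ supported in $\{\delta\ge\delta_0\}$ with $|v|\le1$, the labels add curvature $\lambda\|v\|_n^2\le\lambda q$. The error in the theorem is thus at least a constant times this added curvature, divided by $\sqrt{M_{\rm tot}}$, however the budget is spent.

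The classes of [1] are bounded in $C^2$. For them the error $e$ obeys $\|e\|_{L^\infty}\le C\|e\|^{4/(d+4)}$, so the theorem gives a positive $L^2$ floor that is independent of depth and width.

For $d\le3$ and uniform random sites, Lemma A.2 with cubes of side $n^{-3/10}$ also gives $\|e\|_n\le C(\|e\|+n^{-3/5})$ with high probability. Hence, with fixed weights and path counts, minimizers over those classes cannot have an exponent above $1/2$.

## 4 Sharp Error Rates for FK-PINNs

### 4.1 Setting and regime

From now on $M_k=M$. Put

$$\eta=\frac{\lambda}{\sqrt{nM}},\qquad \rho=n^{-1/(d+1)},$$

and define

$$r_\Omega=\begin{cases}\eta,&d\le8,\\ \eta^{2s/(2s+d-8)},&d\ge9,\end{cases}\qquad r_\partial=\begin{cases}\eta,&d\le3,\\ \eta\sqrt{\log(1/\eta)},&d=4,\\ \eta^{(2s+1)/(2s+d-3)},&d\ge5.\end{cases}$$

We consider two regimes.

- **(F)** The boundary weight $\omega$ is fixed, as in (1.1). Set $r=\max(r_\Omega,r_\partial)$.
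- **(T)** The boundary weight may be tuned with $n$. Set $r=r_\Omega$.

**Assumption 4.1.** There are constants $\Lambda$, $C_0$ and $\gamma\in(0,s)$ such that:

1. $\lambda\le\Lambda$ and $\Delta t\le\rho^3$.
2. Every cube $Q$ of the grid $\rho\mathbb Z^d$ contains at most $C_0n\rho^d$ sites, and at least $n\rho^d/C_0$ if $Q\subset\Omega$.
3. $r\ge\rho^\gamma$.

Since $n\rho^d=n^{1/(d+1)}$, independent uniform sites satisfy the second condition with probability tending to one. Throughout, $n$ is sufficiently large. Constants may depend on $(\Omega,\mathcal L,s,\Lambda,C_0,\gamma)$, and in regime (F) on $\omega$.

Define

$$\|v\|_*^2=\rho^d\sum_Q\sup_{Q\cap\Omega}v^2.$$

Then $\|v\|\le\|v\|_*\le C\|v\|_{L^\infty}$ and $\|v\|_n\le C\|v\|_*$.

**Definition 4.2.** For an integer $m\ge s$ and $R>0$, a class $\mathcal U$ is *$(m,R)$-regular* if $\|u\|_{m,\infty}\le R\rho^{s-m}$ for all $u\in\mathcal U$.

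Every bounded subset of $W^{s,\infty}$ is regular. Larger values of $m$ admit classes of polynomial amplitude that oscillate on scales polynomially coarser than $\rho$.

### 4.2 Matching error bounds

**Theorem 4.3 (Lower bound).** *Under Assumption 4.1, every FK-PINN estimator satisfies*

$$\sup_{u^\star\in\mathcal B^s}\mathbb E\|\hat u-u^\star\|_*^2\ge c\,r^2.$$

*In regime (T) this holds uniformly in $\omega>0$. If $\mathcal U$ is $(m,R)$-regular, it also holds in $L^2(\Omega)$, with $c$ and the threshold on $n$ depending on $(m,R)$.*

For the upper bound, let $K=r^{-1/s}$, and take $\omega=K^2$ in regime (T). Let $\tilde r=r$, except in regime (T) with $d=8$, where $\tilde r=r\sqrt{\log n}$.

**Theorem 4.4 (A matching depth-3 network).** *Under Assumption 4.1 there are two hidden $\tanh$ layers, the second of width $O(K^d)$, that do not depend on $(f,g)$ or the paths and have the following properties. Let $V$ be the linear space obtained by varying the output weights.*

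1. *The class $\mathcal U=\{v\in V:\|v\|_E\le n\}$ is $(m,1)$-regular for some $m=m(d,s,\gamma)$. Its unpenalized estimator satisfies*
$$\sup_{u^\star\in\mathcal B^s}\mathbb E\|\hat u-u^\star\|_*^2\le C(\tilde r+\lambda\varepsilon_{\rm bias})^2.$$
2. *Let $N_{\rm int},N_{\partial\Omega}\ge K^{d+4}$. Run $T\ge C\log n$ steps of gradient descent on the collocation loss in the output weights, starting from zero with a suitable constant step size. For each $u^\star\in\mathcal B^s$ and fixed $p\in(0,1)$, with probability at least $1-p$,*
$$\|u_T-u^\star\|\le C_p(\tilde r+\lambda\varepsilon_{\rm bias}).$$

The proofs are in Appendices B and C. For fixed $\lambda$ and $M$, we have $K^{d+4}=O(n)$ if $d=2$ or $s\ge6$. The collocation requirement is then that of [1].

**Corollary 4.5 (Optimal exponent).** *Fix $\lambda,\omega,M$. Let $s\ge5$, or let $s\ge3$ and $d\le10$. Assume the first two conditions of Assumption 4.1 and $\varepsilon_{\rm bias}=O(r)$. The best worst-case root-mean-square $L^2$ error over regular models has order $n^{-\beta^\star}$, times $\sqrt{\log n}$ if $d=4$, where*

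$$\beta^\star=\begin{cases}\dfrac12,&d\le4,\\[2mm] \dfrac{2s+1}{2(2s+d-3)},&4\le d\le8s+8,\\[2mm] \dfrac{s}{2s+d-8},&d\ge8s+8.\end{cases}$$

*In the norm $\|\cdot\|_*$, the same holds over all models.*

*Proof.* Here $\eta\asymp n^{-1/2}$, and the exponents of $r_\Omega$ and $r_\partial$ cross at $d=8s+8$. In the stated ranges $\beta^\star<s/(d+1)$, which gives the third condition of Assumption 4.1. ∎

**Remark 4.6 (Collocation and inexact minimization).** Let $\mathcal U$ be regular and $\operatorname{pen}=0$. Its closure in $C^2(\overline\Omega)$ is compact and regular. As $N_{\rm int},N_{\partial\Omega}\to\infty$, the collocation loss converges to $\mathcal R$ uniformly on this closure, almost surely. Any $u_N$ that minimize it up to $o(1)$ therefore approach the set of exact minimizers. Apply Theorem 4.3 to the exact minimizer nearest to $u^\star$. Fatou's lemma gives a $u^\star$ with $\liminf_N\mathbb E\|u_N-u^\star\|^2\ge cr^2$. So the obstruction applies to guarantees that, like (1.1), are uniform over large collocation sizes and training times.

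**Remark 4.7 (Some regularity is needed in $L^2$).** For $d\ge5$, smooth functions vanishing at all sites are dense in $H^2(\Omega)$, and the label loss is constant on them. Finite-dimensional spaces of such functions achieve arbitrarily small $L^2$ error. They do so by disconnecting the labels through thin spikes, which $\|\cdot\|_*$ detects.

### 4.3 Summary table

The table lists exponents of $n^{-1}$ for fixed $\lambda$ and $M$. The usual regression exponent $s/(2s+d)$ is included for comparison.

| $(d,s)$ | Bound of [1] | Regression | Optimal, fixed $\omega$ | Optimal, tuned $\omega$ |
|---|---|---|---|---|
| $(2,3)$ | $1/8$ | $3/8$ | $1/2$ | $1/2$ |
| $(6,5)$ | $1/8$ | $5/16$ | $11/26$ | $1/2$ |
| $(10,5)$ | $3/32$ | $1/4$ | $11/34$ | $5/12$ |
| $(100,5)$ | $3/212$ | $1/22$ | $5/102$ | $5/102$ |

## 5 Conclusion

The noise floor of FK-PINNs is a property of the loss, and we have found its order. With fixed weights it is set by the boundary penalty for $4\le d<8s+8$, and by the interior residual for $d>8s+8$.

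The results concern smooth domains, operators without a potential, and weights that are not learned from the data. The lower bounds concern exact integrals or sufficiently dense collocation. For $d\ge4$ and classes bounded only in $C^2$, the sharp bound is proved in $\|\cdot\|_*$ and not in $L^2$. The matching network has frozen hidden layers tailored to $\mathcal L$, and we do not bound the width of the first. Its purpose is to show that the lower bounds are sharp.

## Appendix A. Monte Carlo Label Noise and a Local Estimate

We use standard elliptic regularity, trace and interpolation theorems on smooth domains. Let $\nu$ be the outward normal and $\partial_Aw=\nu^\top A\nabla w$. For $v\in H^2$ and $w\in H^2\cap H_0^1$, Green's formula reads

$$\int_\Omega w\,\mathcal Lv=\int_\Omega v\,\mathcal L^*w-\int_{\partial\Omega}v\,\partial_Aw.\tag{A.1}$$

Let $\bar\tau$ solve $\mathcal L\bar\tau=-1$ with zero boundary values. Hopf's lemma gives $\bar\tau\asymp\delta$ and $\partial_A\bar\tau\le-c$. Write

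$$[u]=\|\mathcal Lu\|_{L^\infty(\Omega)}+\|u\|_{L^\infty(\partial\Omega)}.$$

We also use Rosenthal's inequality: for independent centered $Z_i$ and $p\ge2$,

$$\mathbb E\Big|\sum Z_i\Big|^p\le C_p\Big(\big(\textstyle\sum\mathbb EZ_i^2\big)^{p/2}+\sum\mathbb E|Z_i|^p\Big).$$

**Lemma A.1.** *For small $\Delta t\ge0$, every $x\in\Omega$ and every $p\ge2$, a path from $x$ satisfies:*

1. *$|P(u)|\le(1+\tau)[u]$ and $\mathbb E\tau^p\le C_p$;*
2. *$\mathbb E|P(u)-\mathbb EP(u)|^p\le C_p(\delta(x)+\Delta t^{1/3})$ for $u\in\mathcal B^s$;*
3. *$\operatorname{Var}P(\bar\tau)\ge c\,\delta(x)-C\Delta t^{1/3}$.*

*Proof.* We treat the Euler scheme. For exact paths, Dynkin's formula gives the same identities without error terms.

Extend a smooth function $w$ to $C_c^\infty(\mathbb R^d)$. By Taylor's formula, its conditional mean increment over one step is $\mathcal Lw\,\Delta t+O_w(\Delta t^{3/2})$. Optional stopping with $w=\bar\tau$ gives $\sup_x\mathbb E_x\tau\le C$. The Markov property then gives uniform exponential tails, which proves (1).

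The distance $|X_\tau-\bar X_\tau|$ is at most the last increment. The expected sum of the sixth powers of all increments up to $\tau$ is at most $C\Delta t^2$. Hence

$$|\mathbb EP(w)-w(x)|\le C_w\Delta t^{1/3}.\tag{A.2}$$

Since $P(\bar\tau)=\tau$, we get $\mathbb E_x\tau=\bar\tau(x)+O(\Delta t^{1/3})$.

For $p\ge1$, the identity $\tau^p=p\int_0^\tau(\tau-t)^{p-1}dt$ and the Markov property give $\mathbb E\tau^p\le C_p\mathbb E\tau$. For $u\in\mathcal B^s$ we have $|P(u)-u(x)|\le C(|X_\tau-x|+\tau)$. The Burkholder–Davis–Gundy inequality bounds the $p$-th moment of the right side by $C_p\mathbb E(\tau^{p/2}+\tau^p)$. This proves (2).

Let $w$ solve $\mathcal Lw=-2\bar\tau$ with zero boundary values. The identity for $\tau^2$, the Markov property and (A.2) give

$$\mathbb E\tau^2=\mathbb EP(w)+O(\Delta t^{1/3})=w(x)+O(\Delta t^{1/3}).$$

Thus $\operatorname{Var}\tau=(w-\bar\tau^2)(x)+O(\Delta t^{1/3})$. Finally, $\mathcal L(w-\bar\tau^2)=-2\nabla\bar\tau^\top A\nabla\bar\tau$ is nonpositive and not identically zero. The strong maximum principle and Hopf's lemma give $w-\bar\tau^2\ge c\delta$. ∎

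**Lemma A.2.** *Let $1\le\ell\le m$ and $v=v_1+v_2$. For every cube $Q$ of sufficiently small side $\rho$ that meets $\Omega$,*

$$\sup_{Q\cap\Omega}|v|\le C\big(\rho^{-d/2}\|v\|_{L^2(3Q\cap\Omega)}+\rho^\ell\|v_1\|_{\ell,\infty}+\rho^m\|v_2\|_{m,\infty}\big).$$

*In particular, $\|v\|_*\le C(\|v\|+\rho^\ell\|v_1\|_{\ell,\infty}+\rho^m\|v_2\|_{m,\infty})$.*

*Proof.* Extend $v_1$ and $v_2$ to $\mathbb R^d$ with comparable norms. On $3Q$, Taylor's formula approximates $v$ by a polynomial of degree less than $m$, with error bounded by the last two terms. The set $3Q\cap\Omega$ contains a ball of radius $c\rho$. The supremum of the polynomial on $3Q$ is at most $C$ times its root mean square on that ball. Squaring and summing over $Q$ gives the second claim. ∎

## Appendix B. Lower Bounds

### B.1 The reciprocity inequality

Let $u_0$ be the positive multiple of $\bar\tau$ with $\|u_0\|_{s,\infty}=1/2$. Take smooth functions $\psi_1,\dots,\psi_J$ and $a>0$ such that

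$$u_\theta=u_0+\sum_j\theta_j\psi_j\in\mathcal B^s\qquad\text{for all }\theta\in[-a,a]^J.$$

Independently of the paths, draw the $\theta_j/a$ independently with density $2\cos^2(\pi t)$ on $[-1/2,1/2]$. Let $S_j$ be minus the $j$-th partial derivative of the log-density of $\theta$. Then $\mathbb ES_j^2=4\pi^2/a^2$.

Let $e=\hat u-u_\theta$ be the error when $u^\star=u_\theta$. In this appendix $\mathbb E$ averages over both $\theta$ and the paths. It suffices to bound this average risk, which we may assume finite.

Let $\Gamma_k'$ be an independent copy of $\Gamma_k$, and put

$$\zeta_k=\Gamma_k(u_0)-\mathbb E\Gamma_k(u_0),\qquad v_k=\mathbb E\zeta_k^2,\qquad D_k=\big|(\Gamma_k-\Gamma_k')(u_0)\big|\,\big|(\Gamma_k-\Gamma_k')(u_\theta)\big|.$$

**Lemma B.1 (Reciprocity).** *If $\langle e,\psi_j\rangle_E$ and all $e(x_l)$ are square integrable, then for every $k$,*

$$\frac\lambda nv_k\psi_j(x_k)\le\mathbb E\big[\zeta_k\langle e,\psi_j\rangle_E\big]+\frac\lambda n\sum_l\mathbb E\big[\zeta_k\Gamma_l(\psi_j)e(x_l)\big]+\frac\lambda n\mathbb E\big[|S_j|D_k|e(x_k)|\big].\tag{B.1}$$

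*Proof.* Write $\xi_l(\theta)=\Gamma_l(u_\theta)-u_\theta(x_l)$. Subtracting $\frac\lambda n\sum_l\xi_l(\theta)^2$ from the penalized loss leaves

$$\Phi(u,\theta)=\|u-u_\theta\|_E^2+\lambda\|u-u_\theta\|_n^2-\frac{2\lambda}n\sum_l\xi_l(\theta)(u-u_\theta)(x_l)+\operatorname{pen}(u).$$

Let $\Psi(\theta)=\min_{u\in\mathcal U}\Phi(u,\theta)$.

*Step 1: varying the solution.* Fix the paths. The function $\Phi$ is a quadratic polynomial in $\theta$ whose quadratic part does not depend on $u$. So $\Psi$ is a quadratic plus a finite concave function on $[-a,a]^J$, and it is Lipschitz on the support of the prior.

At a point of differentiability, $\Phi(\hat u,\cdot)$ touches $\Psi$ from above, so their gradients agree. This gives

$$\tfrac12\partial_j\Psi=\frac\lambda n\sum_l\xi_l(\theta)\psi_j(x_l)-\langle e,\psi_j\rangle_E-\frac\lambda n\sum_l\Gamma_l(\psi_j)e(x_l).$$

Average over $\theta$ and integrate by parts. Since $\xi_l$ is affine and $\theta$ is centered,

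$$F:=\tfrac12\mathbb E_\theta[S_j\Psi]=\frac\lambda n\sum_l\xi_l(0)\psi_j(x_l)-\mathbb E_\theta\Big[\langle e,\psi_j\rangle_E+\frac\lambda n\sum_l\Gamma_l(\psi_j)e(x_l)\Big].$$

Multiply by $\zeta_k$ and take expectations. By independence, the first sum contributes the left side of (B.1). It remains to bound $\mathbb E[\zeta_kF]$.

*Step 2: varying one label.* Mark by a prime the quantities obtained on replacing $\Gamma_k$ by $\Gamma_k'$. The two objectives differ only in the $k$-th term of the sum. Evaluating each at the minimizer of the other gives

$$|\Psi-\Psi'|\le\frac{2\lambda}n\big|(\Gamma_k-\Gamma_k')(u_\theta)\big|\big(|e(x_k)|+|e'(x_k)|\big).$$

The variable $\zeta_k'$ is centered and independent of $F$, and $\Gamma_k,\Gamma_k'$ are exchangeable. Therefore

$$\mathbb E[\zeta_kF]=\tfrac12\mathbb E[(\zeta_k-\zeta_k')(F-F')]\le\frac\lambda n\mathbb E\big[|S_j|D_k|e(x_k)|\big].\qquad∎$$

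### B.2 Proof of Theorem 3.1

Take a single function $\psi\in C_c^\infty(\Omega)$ equal to 1 on $\{\delta\ge\delta_0\}$, and a constant $a$. Then $\langle e,\psi\rangle_E=\int e\,\mathcal L^*\mathcal L\psi$.

Let $I=\{k:\delta(x_k)\ge\delta_0\}$. By Lemma A.1 and Rosenthal's inequality, $M_kv_k\ge c$ and $\mathbb E[S_1^2M_k^2D_k^2]\le C$ for $k\in I$. Also $\mathbb E\Gamma_l(\psi)^4\le C$ for every $l$. The variable $W=\sum_{k\in I}M_k\zeta_k$ is a sum of at most $M_{\rm tot}$ independent centered payoffs, so $\mathbb EW^4\le CM_{\rm tot}^2$.

Multiply (B.1) by $M_k$, sum over $I$ and apply Hölder's inequality:

$$c\lambda q\le C\sqrt{M_{\rm tot}}\Big((\mathbb E\|e\|^2)^{1/2}+\lambda(\mathbb E\|e\|_n^2)^{1/2}\Big)+C\lambda(\mathbb E\|e\|_n^2)^{1/2}.$$

Since $M_{\rm tot}\ge1$, the theorem follows. ∎

### B.3 Test functions at one scale

We use two types of families at scale $h$. The parameter $t$ is the distance to the boundary, and $\alpha$ is the curvature:

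$$\text{interior: }(t,\alpha)=(1,h^{-4}),\qquad\text{boundary: }(t,\alpha)=(h,h^{-1}).$$

**Lemma B.2.** *There are $h_0,c_1>0$ with the following property. For $h\le h_0$ and either type, there exist $J\asymp th^{-d}$ smooth functions $\psi_j$ and balls $O_j\subset\Omega$, of radius comparable to $h$ and at mutual distance at least $h$, such that:*

1. *On $O_j$ we have $\psi_j\ge c$ and $\delta\asymp t$. For the boundary type, $c_1h<\delta<3c_1h$ there.*
2. *There is $\chi_j$ with $\|\chi_j\|\le C\alpha h^{d/2}$ and $\langle v,\psi_j\rangle_E=\int_\Omega v\chi_j$ for all $v\in H^2(\Omega)$.*
3. *If $\max_j|\theta_j|\le1$, then $\psi_\theta=\sum_j\theta_j\psi_j$ satisfies $\|\psi_\theta\|_{s,\infty}\le Ch^{-s}$ and $[\psi_\theta]\le C\alpha h$.*

*For the interior type the constants do not depend on $\omega$.*

*Proof.* Let $\phi$ be smooth, equal to 1 on the unit ball and supported in the ball of radius 2. For $5h$-separated points $z_j$, put $\phi_j=\phi((\cdot-z_j)/h)$.

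For the interior type, take the $z_j$ in a fixed ball compactly contained in $\Omega$. Set $\psi_j=\phi_j$, $\chi_j=\mathcal L^*\mathcal L\phi_j$ and $O_j=B(z_j,h)$. All claims follow by scaling.

For the boundary type, take $z_j\in\partial\Omega$, put $w_j=-\bar\tau\phi_j$, and solve

$$\mathcal L\psi_j=w_j\ \text{ in }\Omega,\qquad\omega\psi_j=\partial_Aw_j\ \text{ on }\partial\Omega.$$

By (A.1), the boundary terms in $\langle v,\psi_j\rangle_E$ cancel, so we may take $\chi_j=\mathcal L^*w_j$. Since $\bar\tau\le Ch$ on the support of $\phi_j$, we have $|\chi_j|\le C/h$. This proves (2).

The $w_j$ have disjoint supports. Hence the source of $\psi_\theta$ has $C^i$ norm $O(h^{1-i})$ and its boundary value has $C^i$ norm $O(h^{-i})$, for every $i\ge0$. In particular $[\psi_\theta]\le C=C\alpha h$. The maximum principle gives $\|\psi_\theta\|_{L^\infty}\le C$, and the Schauder estimate gives $\|\psi_\theta\|_{C^{s,1/2}}\le Ch^{-s-1/2}$. By interpolation, $\|\psi_\theta\|_{i,\infty}\le Ch^{-i}$ for $0\le i\le s$. This proves (3).

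Finally, $\psi_j(z_j)=-\partial_A\bar\tau(z_j)/\omega\ge c$ and $|\nabla\psi_j|\le C/h$. For small $c_1$, the ball $O_j=B(z_j-2c_1h\nu(z_j),c_1h)$ satisfies (1). ∎

**Proposition B.3.** *Suppose that the functions in the prior include a family from Lemma B.2, with $h/\rho$ sufficiently large. Let $I$ index the sites in its balls. Put*

$$\mathcal E^2=\mathbb E\|e\|_*^2,\qquad\mathcal E_I^2=\sum_{k\in I}\frac{\|\mathbb E[\zeta_ke]\|^2}{v_k}.$$

*Under Assumption 4.1,*

$$c\le\frac{\alpha h^{d/2}}{t\eta}\big(\mathcal E_I+h^{1/4}\mathcal E\big)+\frac{\mathcal E}{a\sqrt t}.\tag{B.2}$$

*Proof.* Each ball contains $\asymp nh^d$ sites, so $|I|\asymp nt$. Since $\Delta t^{1/3}\le\rho$, Lemma A.1 gives $v_k\asymp t/M$ on $I$. We will use twice that

$$n\rho^dt\ge n\rho^{d+1}=1.\tag{B.3}$$

Sum (B.1) over $k\in I$, taking for $j$ the index with $x_k\in O_j$. The left side is at least $c\lambda t^2/M$. We bound the three terms on the right.

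*First term.* By Lemma B.2(2) and Cauchy–Schwarz, it is at most

$$C\alpha h^{d/2}\Big(\sum_{k\in I}v_k\Big)^{1/2}\mathcal E_I\le C\alpha h^{d/2}\,t\sqrt{n/M}\;\mathcal E_I.$$

*Second term.* Let $W_j=\sum_{x_k\in O_j}\zeta_k$ and $\psi_W=\sum_jW_j\psi_j$. By linearity of $\Gamma_l$, this term equals $\frac\lambda n\sum_l\mathbb E[\Gamma_l(\psi_W)e(x_l)]$.

Rosenthal's inequality, Lemma A.1(2) and (B.3) give $\|W_j\|_{L^{4d}(\mathbb P)}\le C(nh^dt/M)^{1/2}$. The family has at most $Ch^{-d}$ members, so

$$\big\|\max_j|W_j|\big\|_{L^4(\mathbb P)}\le Ch^{-1/4}(nh^dt/M)^{1/2}.$$

By Lemmas A.1(1) and B.2(3), $|\Gamma_l(\psi_W)|\le C\alpha h\,Z_l\max_j|W_j|$, where $\mathbb EZ_l^4\le C$. Hölder's inequality and $h\le t$ bound the second term by

$$C\alpha h^{3/4}(nh^dt/M)^{1/2}\mathcal E\le C\alpha h^{d/2}\,t\sqrt{n/M}\;h^{1/4}\mathcal E.$$

*Third term.* Given $\theta$, the $D_k$ are independent. For $k\in I$, Lemma A.1(2) and Rosenthal's inequality give

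$$\mathbb E[D_k\mid\theta]\le Ct/M,\qquad\mathbb E[D_k^2\mid\theta]\le Ct/M^2.$$

A grid cube $Q$ meets at most one ball $O_j$. For that $j$, by (B.3),

$$\mathbb E\Big(S_j\sum_{k\in I,\,x_k\in Q}D_k\Big)^2\le\frac C{a^2M^2}\big((n\rho^dt)^2+n\rho^dt\big)\le C\Big(\frac{n\rho^dt}{aM}\Big)^2.$$

At most $Ct\rho^{-d}$ cubes meet the balls. Bound $|e(x_k)|$ by its supremum on the cube, and apply Cauchy–Schwarz, first in probability and then over cubes. The third term is at most

$$C\frac\lambda n\cdot\frac{n\rho^dt}{aM}\cdot(t\rho^{-d})^{1/2}\rho^{-d/2}\mathcal E=C\frac{\lambda t^{3/2}}{aM}\mathcal E.$$

Dividing by $\lambda t^2/M$ gives (B.2). ∎

### B.4 Putting it all together: proof of Theorem 4.3

The variables $\zeta_k/\sqrt{v_k}$ are orthonormal. Bessel's inequality therefore gives, for disjoint sets $I_i$ of sites,

$$\sum_i\mathcal E_{I_i}^2\le\mathbb E\|e\|^2\le\mathcal E^2.\tag{B.4}$$

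*Case $r=r_\Omega$.* Use one interior family, with $a$ a small multiple of $h^s$. By (B.2) and (B.4),

$$\mathcal E\ge c\min\{h^s,\ \eta h^{4-d/2}\}.$$

Take $h=h_0$ if $d\le8$, and $h=r^{1/s}$ if $d\ge9$. Assumption 4.1 ensures $h/\rho\to\infty$. In both cases $\mathcal E\ge cr$, uniformly in $\omega$.

*Case $r=r_\partial>r_\Omega$.* Here $d\ge4$ and $\omega$ is fixed. Let $h=r^{1/(s+1/2)}$, so again $h/\rho\to\infty$. Put into the prior the boundary families at all scales $h_i=4^ih\le h_0$, $i\ge0$. Since $\sum_ih_i^{-s}\le Ch^{-s}$, we can take $a$ to be a small multiple of $h^s$. The corresponding sets $I_i$ are disjoint by Lemma B.2(1).

If $\mathcal E\ge c'h^{s+1/2}=c'r$ for a small constant $c'$, we are done. Otherwise the last term of (B.2) can be absorbed at every scale, and

$$\mathcal E_{I_i}+h_i^{1/4}\mathcal E\ge c\,\eta\,h_i^{2-d/2}.$$

Square, sum over $i$, and use (B.4) together with $\sum_ih_i^{1/2}\le C$:

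$$\mathcal E^2\ge c\,\eta^2\sum_ih_i^{4-d}.$$

For $d=4$ the sum has order $\log(1/\eta)$. For $d\ge5$ it is at least $h^{4-d}=r^2/\eta^2$. Hence $\mathcal E\ge cr$.

Finally, if $\mathcal U$ is $(m,R)$-regular, Lemma A.2 gives $\|e\|_*\le C\|e\|+C(1+R)\rho^s$. Since $\rho^s=o(r)$, the $L^2$ bound follows. ∎

## Appendix C. The Matching Network

Fix an integer $m$ with $m(1-\gamma/s)\ge3d+s+3$. Set $K_\partial=r^{-1/(s+1/2)}$ in regime (F) and $K_\partial=K$ in regime (T). Then

$$K_\partial\le K\le\rho^{-\gamma/s}.\tag{C.1}$$

For a finite-dimensional space $V$, let $\Pi$ be the $E$-orthogonal projection onto it. Let $k(x,y)=\sum_i\phi_i(x)\phi_i(y)$, where $(\phi_i)$ is an $E$-orthonormal basis.

### C.1 Network architecture

**Lemma C.1.** *There is a space $V$ spanned by $O(K^d)$ second-layer $\tanh$ neurons, whose $E$-Gram matrix has condition number at most 2, such that for $u\in\mathcal B^s$ and $v\in V$:*

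1. *$\|u-\Pi u\|\le Cr$ and $\|u-\Pi u\|_E\le CK^2r$;*
2. *$\|v\|\le C\|v\|_E$ and $\|v\|_{m,\infty}\le n^{-2}\rho^{s-m}\|v\|_E$;*
3. *$\|\mathcal Lv\|_{L^\infty(\Omega)}+\sqrt\omega\,\|v\|_{L^\infty(\partial\Omega)}\le CK^{d/2}\|v\|_E$;*
4. *$\eta^2\iint(\delta(x)+\rho)k(x,y)^2\,dx\,dy\le C\tilde r^2$ and $\eta^2\int(\delta(x)+\rho)k(x,x)\,dx\le CK^4\tilde r^2$.*

*Proof. Step 1: a spectral space.* Let $(p_j)$ be an orthonormal basis of $L^2(\Omega)$ that is also orthogonal in $H^{m+d}(\Omega)$, with $\|p_j\|_{H^{m+d}}=\mu_j^{m+d}$ nondecreasing. The standard widths of Sobolev embeddings give $\mu_j\asymp j^{1/d}$. By interpolation,

$$\Big\|\sum c_jp_j\Big\|_{H^\ell}^2\asymp\sum\mu_j^{2\ell}c_j^2\qquad(0\le\ell\le m+d).$$

Let $(g_j)$ be orthonormal eigenfunctions of $1-\Delta_{\partial\Omega}$, with eigenvalues $\kappa_j^2$. Weyl's law gives $\kappa_j\asymp j^{1/(d-1)}$.

Write $Gf+Hg$ for the solution with source $f$ and boundary value $g$. The functions

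$$Gp_j\quad(\mu_j\le K),\qquad\omega^{-1/2}Hg_j\quad(\kappa_j\le K_\partial)\tag{C.2}$$

are $E$-orthonormal. We first prove (1)–(4) for their span.

*Step 2: smoothing.* We claim that

$$\Big\|G\sum c_jp_j\Big\|^2\le C\sum\mu_j^{-4}c_j^2,\qquad\|Hg\|\le C\|g\|_{H^{-1/2}(\partial\Omega)},\qquad\|\delta^{1/2}Hg\|\le C\|g\|_{H^{-1}(\partial\Omega)}.\tag{C.3}$$

For $\varphi\in L^2$, solve $\mathcal L^*w=\varphi$ with zero boundary values, so that $\|w\|_{H^2}\le C\|\varphi\|$. By (A.1),

$$\int_\Omega\varphi\,Gf=\int_\Omega wf,\qquad\int_\Omega\varphi\,Hg=\int_{\partial\Omega}g\,\partial_Aw.$$

These identities give the first two bounds. For the third, integration by parts gives

$$\int\varphi\,\bar\tau Hg=\int w\,\mathcal L(\bar\tau Hg)=\int\varphi_1Hg,\qquad\varphi_1=-2\operatorname{div}(wA\nabla\bar\tau)-w.$$

Here $\|\varphi_1\|_{H^1}\le C\|\varphi\|$. The adjoint solution with source $\varphi_1$ lies in $H^3$, so its conormal derivative lies in $H^{3/2}(\partial\Omega)$. Hence $\|\bar\tau Hg\|\le C\|g\|_{H^{-3/2}}$. Interpolating with the second bound proves the third.

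*Step 3: the four properties.* The projection $\Pi$ truncates the expansions of $\mathcal Lu\in H^{s-2}(\Omega)$ and $u|_{\partial\Omega}\in H^s(\partial\Omega)$. By (C.3),

$$\|u-\Pi u\|\le C\big(K^{-s}+K_\partial^{-s-1/2}\big),\qquad\|u-\Pi u\|_E\le C\big(K^{2-s}+\sqrt\omega\,K_\partial^{-s}\big).$$

This gives (1).

The first part of (2) follows from (C.3). Elliptic regularity and Sobolev embedding give $\|v\|_{m,\infty}\le CK^{m+d}\|v\|_E$. By (C.1) and the choice of $m$, this proves the second part, with a factor $1/2$ to spare for large $n$.

Property (3) follows from Agmon's inequality $\|\varphi\|_{L^\infty}^2\le C\|\varphi\|_{L^2}\|\varphi\|_{H^D}$ in dimension $D$, applied on $\Omega$ and on $\partial\Omega$.

For (4), use (C.3) and $\rho K_\partial\le1$. Each of the families

$$(\mu_j^2Gp_j),\qquad(\kappa_j^{1/2}Hg_j),\qquad(\kappa_j(\delta+\rho)^{1/2}Hg_j),$$

with indices as in (C.2), is the image in $L^2(\Omega)$ of an orthonormal family under an operator of norm at most $C$. The same holds for their tensor products. Consequently

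$$\iint(\delta(x)+\rho)k(x,y)^2\,dx\,dy\le C\Sigma,\qquad\Sigma=\sum_{\mu_j\le K}\mu_j^{-8}+\omega^{-2}\sum_{\kappa_j\le K_\partial}\kappa_j^{-3}.$$

Since $\omega K_\partial\le CK^3$, also

$$\int(\delta(x)+\rho)k(x,x)\,dx\le C\Big(\sum_{\mu_j\le K}\mu_j^{-4}+\omega^{-1}\sum_{\kappa_j\le K_\partial}\kappa_j^{-2}\Big)\le CK^4\Sigma.$$

The first sum in $\Sigma$ has order $1$, $\log K$ or $K^{d-8}$ according as $d<8$, $d=8$ or $d>8$. The second has order $1$, $\log K_\partial$ or $K_\partial^{d-4}$ according as $d<4$, $d=4$ or $d>4$. The rates were defined so that

$$\eta^2r_\Omega^{-(d-8)/s}=r_\Omega^2\quad(d\ge9),\qquad\eta^2r_\partial^{-(d-4)/(s+1/2)}=r_\partial^2\quad(d\ge5).$$

In regime (F) this gives $\eta^2\Sigma\le Cr^2$, the logarithm at $d=8$ being absorbed by $r_\partial^2$. In regime (T), $\omega=K^2$ makes the boundary part of $\Sigma$ at most $C(1+K^{d-8})$, so $\eta^2\Sigma\le C\tilde r^2$.

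*Step 4: realization by neurons.* One-hidden-layer $\tanh$ networks are dense in $C^m$ on compact sets [14, Theorem 4.1]. Approximate each function in (C.2) by such a network $z_i$, and pool their neurons into the first layer. As $\epsilon\to0$, we have $\epsilon^{-1}\tanh(\epsilon z_i)\to z_i$ in $C^m(\overline\Omega)$. Take the functions $\tanh(\epsilon z_i)$ as the second layer.

For fixed $n$, the Gram matrix and all quantities in (1)–(4) depend continuously on the basis in $C^m(\overline\Omega)$. In (1) this continuity is uniform in $u$, because $\mathcal B^s$ is $E$-bounded. Sufficiently close approximations therefore preserve all the claims. ∎

### C.2 Statistical error bound

We prove Theorem 4.4(1). Regularity of $\mathcal U$ follows from Lemma C.1(2).

The weight $\delta+\rho$ varies by a bounded factor on each $3Q\cap\Omega$. So Lemmas A.2 and C.1(2) give, for $v\in V$,

$$\|v\|_*\le C(\|v\|+n^{-2}\|v\|_E)\le C\|v\|_E,\tag{C.4}$$

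$$\frac1n\sum_l(\delta(x_l)+\rho)v(x_l)^2\le C\int(\delta+\rho)v^2+Cn^{-4}\|v\|_E^2.\tag{C.5}$$

For a vector $z$ of values at the sites, put $\mathcal Kz=\frac\lambda n\sum_lz_lk(\cdot,x_l)$. Then $\langle\mathcal Kz,v\rangle_E=\lambda\langle z,v\rangle_n$ for $v\in V$. By (C.4),

$$\|\mathcal Kz\|_*\le C\|\mathcal Kz\|_E\le C\lambda\|z\|_n.\tag{C.6}$$

Let $\tilde u$ minimize $\mathcal R$ over all of $V$. Put $e=\tilde u-u^\star$ and $\zeta=Y-\mathbb EY$. The normal equations read

$$e+\mathcal Ke=e_0,\qquad e_0=(\Pi u^\star-u^\star)+\mathcal K(\mathbb EY-u^\star)+\mathcal K\zeta.$$

Since $\langle\mathcal Ke,e\rangle_n\ge0$, we have $\|e\|_n\le\|e_0\|_n$. Hence (C.6) gives

$$\|e\|_*\le C\|e_0\|_*,\qquad\|e\|_E\le\|e_0\|_E+C\|e_0\|_*.\tag{C.7}$$

By Lemmas C.1 and A.2, the first term of $e_0$ has $*$-norm at most $C(r+\rho^s)\le Cr$ and $E$-norm at most $CK^2r$. The second has both norms at most $C\lambda\varepsilon_{\rm bias}$. For the third, independence and Lemma A.1(2) give

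$$\mathbb E\|\mathcal K\zeta\|^2\le\frac{C\eta^2}n\sum_l(\delta(x_l)+\rho)\|k(\cdot,x_l)\|^2,\qquad\mathbb E\|\mathcal K\zeta\|_E^2\le\frac{C\eta^2}n\sum_l(\delta(x_l)+\rho)k(x_l,x_l).$$

For the first sum, apply (C.5) to $k(\cdot,y)$ and integrate in $y$. For the second, apply it to each $\phi_i$ and sum. The remainders are $O(\eta^2n^{-4}\dim V)=O(r^2)$. By Lemma C.1(4), the two expectations are at most $C\tilde r^2$ and $CK^4\tilde r^2$. With (C.4) and (C.7), this yields

$$\mathbb E\|e\|_*^2+K^{-4}\,\mathbb E\|e\|_E^2\le C(\tilde r+\lambda\varepsilon_{\rm bias})^2.\tag{C.8}$$

It remains to impose the constraint. We have $\hat u=\tilde u$ unless $\|\tilde u\|_E>n$, and always $\|\hat u-u^\star\|_*\le Cn$. Since $\|u^\star\|_E\le CK=o(n)$, the exceptional event implies $\|e\|_E>n/2$. By (C.6) and (C.7), $\|e\|_E\le C(1+\|Y\|_n)$, which has bounded moments of every order. The event thus has probability $O(n^{-\ell})$ for every $\ell$, and contributes $O(r^2)$ to the risk. ∎

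### C.3 Collocation and optimization error bounds

We prove Theorem 4.4(2), working in an $E$-orthonormal basis of $V$. The matrix Chernoff inequality [15, Theorem 1.1] has the following consequence. If a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R_0$, has mean $I$, then its spectrum lies in $[1/2,3/2]$ with probability at least $1-2De^{-c/R_0}$.

By Lemma C.1(3), this applies to the collocation version of the $E$-Gram matrix, with $R_0=CK^{-4}$ and $D=O(K^d)$. Since $K\to\infty$, the event has probability tending to one. On it, by (C.4), the Hessian of the collocation loss lies between $I$ and $CI$.

Given the labels, the gradient of the collocation loss at $\tilde u$ has mean zero, because $\tilde u$ minimizes $\mathcal R$. By Lemma C.1(3), its conditional second moment is at most

$$\frac{CK^d\|e\|_E^2}{\min(N_{\rm int},N_{\partial\Omega})}\le CK^{-4}\|e\|_E^2.$$

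Let $u_N$ minimize the collocation loss over $V$. Strong convexity, (C.8) and Markov's inequality show that, with probability at least $1-p$,

$$\|\tilde u-u^\star\|+\|u_N-\tilde u\|_E\le C_p(\tilde r+\lambda\varepsilon_{\rm bias}),\qquad\|u_N\|_E\le C_pK.$$

The neurons have an $E$-Gram matrix of condition number at most 2. So the loss is a quadratic of bounded condition number in the output weights. Gradient descent from zero, with a suitable constant step size, gives $\|u_T-u_N\|_E\le C_pKe^{-cT}$. This is at most $C_pr$ once $T\ge C\log n$. Since $\|v\|\le C\|v\|_E$ on $V$, the triangle inequality completes the proof. ∎
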